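# EXACT LOCAL FIELDS AS COMPENSATION FOR MATRIX DISCRETIZATION IN THE BINARY MINIMIZATION OF A RANDOM QUADRATIC FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**1.** We study the minimization of the functional

$$E(s)=-\tfrac12\sum_{i=1}^N\sum_{j=1}^N s_iA_{ij}s_j,\qquad s_i=\pm1. \tag{1}$$

The matrix $A$ is symmetric with zero diagonal, and its elements above the diagonal are independent and uniform on $[-1,1]$. Kryzhanovsky, Kryzhanovsky and Malsagov [1] proposed to save memory and time by using a discretized matrix $a$. The segment $[-1,1]$ is cut into $2m+1$ equal parts, $m\ge1$, and each element is replaced by the midpoint of its part. They first descend with $a$, and then measure the error by continuing the descent with $A$.

The second stage is the expensive one, and our aim is to find how much of it is needed. Suppose that any computation with $a$ is free, but only $\kappa N$ local fields of $A$ may be evaluated. How close to the global minimum can one come?

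We answer this as $N\to\infty$, for algorithms that make an arbitrary bounded number of asynchronous sweeps, each over a set of neurons chosen before the sweep. The least possible loss of energy is of order $1/((1+\kappa)m^2)$. We find its leading term when either $m$ or $\kappa$ is large. That term is the value of an optimal stopping problem, which also tells which neurons should receive the exact fields.

**2. Minimization algorithms.** Put $\eta=1/(2m+1)$ and $\rho=\sqrt{1-\eta^2}$. The rounding error is uniform on $[-\eta,\eta]$ and independent of $a$. Therefore

$$\sqrt3\,A=\rho W+\eta V,\qquad \sqrt3\,a=\rho W, \tag{2}$$

where $W$ and $V$ are independent. Their off-diagonal elements are bounded and centered with variance 1, and those of $V$ are uniform. For a matrix $M$ write $e_M(s)=N^{-3/2}\sum_{i<j}M_{ij}s_is_j$. The *depth* of a state is

$$e(s)=-\sqrt3\,N^{-3/2}E(s)=\rho e_W(s)+\eta e_V(s).$$

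The depth of the global minimum tends to the Parisi constant $e_*\approx0.763$ [3,4].

An algorithm knows $a$ and learns about $A$ through *sweeps*. Before a sweep it chooses a set $D$ of neurons and a state $x\in[-1,1]^N$. It then visits the neurons $i\in D$ in increasing order. At each visit it is told the exact field $H_i=\sum_jA_{ij}x_j$ and may give $x_i$ a new value. The coordinates of $x$ are multiples of $1/N$. Hopfield's dynamics [2], used in [1], is the case $D=\{1,\dots,N\}$, $x_i=\operatorname{sign}H_i$.

All choices, including the output $s$, may be arbitrary measurable functions of $a$, the earlier answers and a random seed. In particular, an algorithm may minimize the discretized functional by exhaustive search. The number of sweeps is arbitrary but independent of $N$. The algorithm has *budget* $\kappa$ if it makes at most $\kappa N$ visits.

A depth is *attainable* if some algorithm reaches it with probability tending to 1. The *loss* is

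$$\Delta(m,\kappa)=e_*-\sup\{\text{depths attainable with budget }\kappa\}. \tag{3}$$

Without a budget, the message passing algorithms of Montanari [5] and of El Alaoui, Montanari and Sellke [6] attain every depth below $e_*$. Their assumptions on the Parisi measure were verified by H.-B. Chen [7] and Lopatto [8], and a fully polynomial algorithm is given in [9]. Our algorithms belong to the family introduced in [5,6].

**3. The energy loss.** For a nonnegative, nondecreasing, integrable function $\gamma$ on $[0,1)$, let

$$\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma(t)\Phi_x^2\big)=0,\qquad \Phi(1,x)=|x|. \tag{4}$$

The minimum of $\Phi(0,0)-\frac12\int_0^1t\gamma\,dt$ over $\gamma$ equals $e_*$ [3]. From now on $\gamma$ is the minimizer. Given a Brownian motion $B$, define

$$dX_t=\gamma(t)u_t\,dt+dB_t,\quad X_0=0,\qquad u_t=\Phi_x(t,X_t),\qquad \sigma_t=\Phi_{xx}(t,X_t),$$

and put $\chi(t)=\int_t^1\gamma$. We use the following results [7, Theorem 1.3, Lemmas 3.1 and 3.3, Proposition 3.2]. The function $\gamma$ is continuous and strictly increasing. We have $|\Phi_x|\le1$ and $\Phi_{xx}>0$, and the $x$-derivatives of $\Phi$ are bounded and continuous away from $t=1$. Finally,

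$$\mathbb E u_t^2=t,\qquad 0\le t<1. \tag{5}$$

All processes are adapted to the filtration $\mathcal F_t$ generated by $B$ and an independent seed. A *reading rule* is a sequence of stopping times $0<\theta_1<\dots<\theta_\nu<1$ of finite random length $\nu$. Put $\theta_0=0$ and

$$\ell(t)=t-\max\{\theta_j:\theta_j\le t\},\qquad \tau(t)=t-\eta^2\ell(t).$$

In the algorithms below, $u_t$ is the magnetization of a neuron and $\sigma_t$ is its susceptibility. Its exact field is read at the times $\theta_j$, and the part of the field not yet known has variance $\eta^2\ell(t)$. Define

$$L(\kappa)=\tfrac12\inf\Big\{\mathbb E\int_0^1\gamma(t)\,\sigma_t^2\,\ell(t)\,dt:\ \mathbb E\nu\le\kappa\Big\},\qquad \Gamma=\int_0^1\sqrt{\gamma}\,\chi\,dt. \tag{6}$$

**Theorem.** *For the matrices of Section 1 and the algorithms of Section 2, the following statements hold with absolute constants $c,C>0$.*

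*(a) For all $m\ge1$ and $\kappa\ge0$,*
$$\frac{c}{(1+\kappa)(2m+1)^2}\le\Delta(m,\kappa)\le\frac1{(1+\lfloor\kappa\rfloor)(2m+1)^2}.$$

*(b) For every $\kappa\ge0$, $\ (2m+1)^2\Delta(m,\kappa)\to L(\kappa)$ as $m\to\infty$.*

*(c) Uniformly in $m\ge1$, $\ \kappa(2m+1)^2\Delta(m,\kappa)\to\Gamma^2/4$ as $\kappa\to\infty$.*

*(d) $L(0)=e_*/2$, and for small $\kappa>0$,*
$$\frac{c\sqrt\kappa}{\ln(1/\kappa)}\le L(0)-L(\kappa)\le C\sqrt{\kappa\ln(1/\kappa)}.$$

Part (d) is proved in Section 4, the upper bounds on $\Delta$ in Section 5, and the lower bounds in Sections 6–8. Rules can be mixed by means of the seed, so $L$ is convex. Together with (d), this makes $L$ continuous on $[0,\infty)$.

**4. The Parisi process.** For a martingale $\tilde u$ with values in $[-1,1]$, write $d\tilde u=\tilde\sigma\,dB$ and

$$J(\tilde u)=\mathbb E\,\tilde u_1B_1+\tfrac12\int_0^1\gamma(t)\big(\mathbb E\tilde u_t^2-t\big)\,dt.$$

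This is the Lagrangian of the control problem in [6]. Besides its maximum, we need the stability of the maximizer.

**Lemma 1.** *(i) We have $\mathbb E\sigma_t^2=1$, $\mathbb E\sigma_t=\chi(t)$ and $\chi(0)=1$. With $\epsilon=1-t$,*
$$\chi(t)\le C\sqrt{\epsilon\ln(2/\epsilon)},\qquad \sigma_t\le C\sqrt{\ln(2/\epsilon)/\epsilon}. \tag{7}$$
*(ii) We have $J(\tilde u)\le J(u)=e_*=\int_0^1\chi=\int_0^1t\gamma\,dt$. If $J(\tilde u)\to e_*$ along a sequence, then $\mathbb E\int_0^1(\tilde\sigma-\sigma)^2dt\to0$.*

*Proof.* (i) Itô's formula gives $du=\sigma\,dB$ and $d\sigma=-\gamma\sigma^2dt+\Phi_{xxx}\,dB$. By (5), $\mathbb E\sigma_t^2=1$. Hence $\sigma_0=1$ and $(\mathbb E\sigma_t)'=-\gamma$.

Also by (5), the limit $u_1$ equals $\pm1$, so $\mathbb E|u_1-u_t|=\mathbb E(1-u_t^2)=\epsilon$. Splitting at $|B_1-B_t|=\sqrt{2\epsilon\ln(2/\epsilon)}$, we get
$$\int_t^1\mathbb E\sigma_y\,dy=\mathbb E(u_1-u_t)(B_1-B_t)\le C\epsilon^{3/2}\sqrt{\ln(2/\epsilon)}.$$
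Thus $\mathbb E\sigma_t\to0$ as $t\to1$, and $\mathbb E\sigma_t=\chi(t)$. Since $\chi$ is concave, the first bound in (7) follows.

For the second bound, take $t'=t+y_0$ with $y_0\le\epsilon/2$. Then $\gamma(t')\le2\chi(t)/\epsilon$. The function $f(y,x)=\Phi_{xx}(t'-y,x)$ is positive, has mass at most 2, and solves $f_y=\frac12f_{xx}+\gamma(\Phi_xf)_x$. Duhamel's formula gives
$$\|f(y)\|_\infty\le y^{-1/2}+\gamma(t')\int_0^y(y-y')^{-1/2}\|f(y')\|_\infty\,dy'.$$
So $\sup_{y\le y_0}\sqrt y\,\|f(y)\|_\infty\le2$ whenever $\pi\gamma(t')\sqrt{y_0}\le\frac12$. We may take $y_0=c\epsilon/\ln(2/\epsilon)$.

(ii) Put $Y_t=B_t+\int_0^t\gamma\tilde u$. Itô's formula for $\Phi(t,Y_t)$ gives
$$e_*-J(\tilde u)=\tfrac12\int_0^1\gamma\,\mathbb E\big(\tilde u_t-\Phi_x(t,Y_t)\big)^2dt+\mathbb E\big(|Y_1|-\tilde u_1Y_1\big).$$
Both terms are nonnegative and vanish for $\tilde u=u$. Moreover, $J(u)=\mathbb Eu_1B_1=\int\chi$.

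Suppose that the right side tends to zero. Gronwall's inequality gives $Y_t\to X_t$ in $L^2$, uniformly away from $t=1$. Since $\mathbb E(\tilde u_t-u_t)^2$ is nondecreasing, it follows that $\tilde u_t\to u_t$ in $L^2$ for every $t<1$. Finally, $\mathbb E(\tilde u_1-\tilde u_t)^2\le1-\mathbb E\tilde u_t^2\to1-t$. Hence $\tilde u_1\to u_1$ in $L^2$. ∎

*Proof of (d).* The martingale $\sigma_t+\int_0^t\gamma\sigma^2$ converges in $L^1$ to $\int_0^1\gamma\sigma^2$. So $\sigma_\theta=\mathbb E[\int_\theta^1\gamma\sigma^2\mid\mathcal F_\theta]$ at stopping times, and

$$L(\kappa)=\frac{e_*}2-\frac12\sup_{\mathbb E\nu\le\kappa}\mathbb E\sum_{j=1}^\nu(\theta_j-\theta_{j-1})\,\sigma_{\theta_j}. \tag{8}$$

By (7), the readings before time $1-\kappa$ contribute at most $\kappa\cdot C\sqrt{\ln(2/\kappa)/\kappa}$ to the expectation. By the formula for $\sigma_\theta$, the later ones contribute at most $\chi(1-\kappa)$. This gives the upper bound.

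For the lower bound, read once, at $t=1-\epsilon$, on the event $\{\sigma_t\ge1/(2\chi(t))\}$. This event has probability at most $2\chi(t)^2\le C\epsilon\ln(2/\epsilon)$, and it carries at least half of $\mathbb E\sigma_t^2=1$. By (7), it therefore contributes at least $c\sqrt{\epsilon/\ln(2/\epsilon)}$ to $\mathbb E\sigma_t$. Choose $\epsilon$ so that $C\epsilon\ln(2/\epsilon)=\kappa$. ∎

**5. Attainable depth.** We use the state evolution theorem of Lovig, Wang and Fan [13, Sections 2–3] in the following form. Let $G$ be a symmetric $n\times n$ matrix with independent centered elements of size $O(n^{-1/2})$ and off-diagonal variance $1/n$. Consider the iteration
$$z_k=Gy_k-\sum_{j<k}b_{kj}y_j,\qquad y_k=f_k(z_1,\dots,z_{k-1}).$$
Assume that the $f_k$ are *local Lipschitz*. This means that their coordinates are uniformly Lipschitz and bounded at zero, each depends on boundedly many inputs, and each input affects boundedly many of them.

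Let $(Z_k)$ have independent centered Gaussian rows with covariance $n^{-1}\mathbb Ef_k(Z)\cdot f_j(Z)$, assumed uniformly nonsingular, and let $b_{kj}=n^{-1}\mathbb E\operatorname{div}_jf_k(Z)$. Then, for a fixed number of steps and local Lipschitz $\phi,\phi'$, the difference $n^{-1}[\phi(z)\cdot\phi'(z)-\mathbb E\phi(Z)\cdot\phi'(Z)]$ tends to zero in probability.

**Lemma 2.** *Let a seed and two centered Gaussian sequences $(w^n)$, $(v^n)$, $0\le n\le n_1$, be independent. Let $x^n\in[-1,1]$ and $d^n\in\{0,1\}$ be measurable functions of the seed and of $w^j$, $d^jv^j$ for $j<n$. Suppose that both sequences have the nonsingular covariance matrix $(\mathbb Ex^nx^j)$. Then every depth below*
$$\mathbb E\,x^{n_1}(\rho w^{n_1}+\eta v^{n_1})$$
*is attainable with any budget above $\sum_n\mathbb Ed^n$. If the $d^n$ are constants, the budget $\sum_nd^n$ suffices.*

*Proof.* Approximate the functions in $L^2$ by Lipschitz functions with values in $[-1,1]$ and $[0,1]$ respectively. Choose the approximations from last to first, each much more accurate than the later Lipschitz constants require. The Cholesky factor of the covariance depends continuously on it, so all variables of the new scheme are close in $L^2$ to the old ones.

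If $f$ approximates $d^n$, use $(2f-1)_+$ as the new $d^n$. The indicator that it is nonzero is at most $\min(1,2f)$, a Lipschitz function whose mean is close to the old $\mathbb Ed^n$.

Now give each neuron its own seed and apply these functions coordinatewise to the vectors
$$w^n=\frac{Wx^n}{\sqrt N}-\sum_{j<n}\mathbb E\Big[\frac{\partial x^n}{\partial w^j}\Big]x^j,\qquad v^n=\frac{Vx^n}{\sqrt N}-\sum_{j<n}\mathbb E\Big[\frac{\partial x^n}{\partial v^j}\Big]x^j.$$
The coordinate $v_i^n$ is needed only where $d_i^n\ne0$. By (2), one sweep supplies these coordinates. Rounding the queried state to multiples of $1/N$ has a negligible effect.

Conditionally on the seeds, the quoted theorem applies with $n=2N$. Take $W$ and $V$ as the diagonal blocks of $\sqrt{2N}\,G$, fill the other block with independent signs, and use the inputs $\sqrt2(x^n,0)$ and $\sqrt2(0,x^n)$ alternately. It shows that the budget suffices with probability tending to 1; otherwise the algorithm stops. It also gives
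$$2e_W(x^{n_1})\to\mathbb Ex^{n_1}w^{n_1}+\sum_j\mathbb E\Big[\frac{\partial x^{n_1}}{\partial w^j}\Big]\mathbb Ex^jx^{n_1}=2\,\mathbb Ex^{n_1}w^{n_1},$$
where the last step is Gaussian integration by parts. The same holds for $V$. Finally, choose independent signs $s_i$ with means $x_i^{n_1}$. This changes the depth by $o(1)$ in probability. ∎

The next lemma makes up for the unread part of the field by running the Parisi process slightly ahead of schedule. For $t\ge1$ put $u_t=u_1$ and $\chi(t)=0$.

**Lemma 3.** *Let $r\in C^1[0,1]$ satisfy $r'>0$ and $r(t)>t$. Take a rule whose reading times lie in a fixed finite set. Suppose that, for some $\epsilon_0$, we have $\eta^2\ell\le\epsilon_0$ and the decision to read at time $t$ is known at time $(t-\epsilon_0)_+$. Suppose also that*
$$\inf_{t\le t'}\big(\mathbb Eu^2_{r(\tau(t))}-t\big)>0\quad\text{for every }t'<1. \tag{9}$$
*Then every depth below $\int_0^1\chi(r)\sqrt{r'}\,dt$ is attainable with any budget above $\mathbb E\nu$. For a deterministic rule the budget $\nu$ suffices.*

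*Proof.* Define a Brownian motion by $d\tilde B_t=dB_{r(t)}/\sqrt{r'(t)}$, and include the path of $B$ on $[0,r(0)]$ in the seed. Then $\mathbb Eu_1\tilde B_1=\int\chi(r)\sqrt{r'}$.

Choose a grid $0=t_{-1}<t_0<\dots<t_{n_1}<1$ that contains all possible reading times and ends close to 1. Let $d^n$ indicate a reading at $t_n$. If the mesh is small, $d^n$ is known at the stopping time $r(\tau(t_{n-1}))$, and (9) gives $\mathbb Eu^2_{r(\tau(t_{n-1}))}\ge t_n$. By continuity there are increasing stopping times $\varsigma_n\le r(\tau(t_{n-1}))$ with $\mathbb Eu_{\varsigma_n}^2=t_n$. Put $x^n=u_{\varsigma_n}$, so that $\mathbb Ex^nx^j=\min(t_n,t_j)$.

Take independent Gaussian sequences $w,v$ with this covariance and build $\tilde B$ from them step by step. Set
$$\tilde B_{\tau(t_n)}=\rho w^n+\eta v^j,$$
where $t_j$ is the last reading not later than $t_n$, and $v^{-1}=0$. Given the past, each increment is centered Gaussian with variance $\tau(t_n)-\tau(t_{n-1})$, as required. Fill the gaps with Brownian bridges taken from the seed.

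This is a scheme as in Lemma 2. The unobserved increments of $w$ and $v$ are uncorrelated with $x^{n_1}$, so its depth is $\mathbb Ex^{n_1}\tilde B_{\tau(t_{n_1-1})}=\mathbb Ex^{n_1}\tilde B_1$. It remains to note that $\mathbb E(u_1-x^{n_1})^2=1-t_{n_1}$. ∎

*Upper bound in (a).* Read at the times $j/(k+1)$, $1\le j\le k=\lfloor\kappa\rfloor$, and take $r(t)=t+h$ with any $h>\eta^2/(k+1)$. Then (9) holds, and $\int\chi(r)\ge e_*-h$. ∎

For the sharp bounds take $r=t+\delta f(t)$, where $f>0$ is a fixed $C^1$ function and $\delta\to0$. Expanding $\sqrt{r'}=r'-\delta f'/2+O(\delta^2)$ and integrating by parts, we find

$$\int_0^1\chi(r)\sqrt{r'}\,dt=e_*-\frac\delta2\Big(f(0)+\int_0^1\gamma f\,dt\Big)+o(\delta). \tag{10}$$

Condition (9) holds for small $\delta$ if, for fixed $C_0$ and $\epsilon>0$,

$$\eta^2\ell\le C_0\delta,\qquad f(1)>C_0,\qquad \eta^2\,\mathbb E[\ell(t)\sigma_t^2]\le\delta\,(f(t)-\epsilon). \tag{11}$$

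Indeed, in a fixed neighborhood of $t=1$ the first two conditions give $r(\tau(t))\ge t+c\delta$ on every path. Elsewhere $\sigma$ is bounded and continuous, so uniformly in $t$
$$\mathbb Eu^2_{r(\tau(t))}-t=\mathbb E\int_t^{r(\tau(t))}\sigma_y^2\,dy=\delta f(t)-\eta^2\,\mathbb E[\ell(t)\sigma_t^2]+o(\delta).$$

*Upper bound in (b).* Take a nearly optimal rule in (6) with $\mathbb E\nu<\kappa$, or the empty rule if $\kappa=0$. Delay every reading by $\epsilon_0$, round it up to a multiple of $\epsilon_0$, and discard it if it reaches 1. This can increase $\ell$ only on a set of times of measure at most $2\epsilon_0\nu$. So the rule stays nearly optimal when $\epsilon_0$ is small.

The function $\mathbb E[\ell(t)\sigma_t^2]$ is now piecewise continuous and at most $t$. Take $\delta=\eta^2$ and $C_0=1$. We can choose $f$ satisfying (11) with $f(0)+\int\gamma f$ as close as we wish to $\mathbb E\int\gamma\sigma^2\ell$. Apply Lemma 3 and (10). ∎

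*Upper bound in (c).* The process $z_t=\sqrt{\gamma(t)}\,\sigma_t/\Gamma$ satisfies $\mathbb E\int z=1$ and $\mathbb E\int\gamma\sigma^2/z=\Gamma^2$. Bound it away from zero, shrink it slightly and approximate it in $L^1$. This yields a positive process $z$ with $\mathbb E\int z<1$ and with $\mathbb E\int\gamma\sigma^2/z$ close to $\Gamma^2$. It takes finitely many values, is constant on the cells of a fixed partition, and is known $\epsilon_0$ in advance. We may also make it very large on a very short first cell.

In each cell read at the left end and at the points of $(\varphi+\mathbb Z)/(\kappa z)$. Here the phase $\varphi$ is taken from the seed and is uniform on a fine grid in $[0,1)$. For large $\kappa$ we have $\mathbb E\nu<\kappa$ and
$$\kappa\ell\le1/\min z,\qquad \kappa\,\mathbb E[\ell(t)\sigma_t^2]\le(\tfrac12+\epsilon)\,\mathbb E[\sigma_t^2/z_t].$$
So (11) holds with $\delta=\eta^2/\kappa$ and a function $f$, independent of $m$ and $\kappa$, for which $f(0)+\int\gamma f$ is close to $\Gamma^2/2$. Apply Lemma 3 and (10). ∎

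**6. Passage to Gaussian answers.** The lower bounds concern arbitrary algorithms, to which state evolution does not apply. We replace the uniform matrix $V$ by a Gaussian one by comparing densities pointwise. The comparison adapts Ball's argument for sections of the cube [14].

**Lemma 4.** *Let a vector have independent centered uniform coordinates of variance 1. Let $\mathcal L$ be a $d$-dimensional subspace whose orthogonal projector has diagonal elements $c_k\le\epsilon$. Then the density of the projection of the vector onto $\mathcal L$ is at most $(1+o_\epsilon(1))^d$ times the standard Gaussian density, where $o_\epsilon(1)\to0$ as $\epsilon\to0$.*

*Proof.* Put $M(z)=\sinh(\sqrt3z)/(\sqrt3z)$ and $\psi(y)=\sup_x\exp(-x^2/2)\,|M(x+iy)|$. We have
$$|M(x+iy)|^2=\frac{x^2M(x)^2+y^2M(iy)^2}{x^2+y^2},\qquad M(x)^2\le\exp(x^2),\qquad M(iy)^2\le\frac1{1+y^2}.$$
Together with $|M(x+iy)|\le M(x)$, these show that $\exp(-x^2)|M(x+iy)|^2$ is bounded by each of
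$$1-\frac{y^2}{1+x^2+y^2},\qquad 1-c\min(x^4,1),\qquad \frac C{y^2}.$$
Use the first bound for $|x|\le|y|^{1/4}$ and the second otherwise. Then $\psi(y)\le1-y^2/2+o(y^2)$ near zero. Away from zero, $\psi$ is bounded away from 1 and is $O(1/|y|)$. Hence $\int\psi(\sqrt{c_k}\,y)^{1/c_k}dy\le\sqrt{2\pi}\,(1+o_\epsilon(1))$.

Exponential tilting and Fourier inversion bound the density at $\xi\in\mathcal L$ by
$$(2\pi)^{-d}\exp(-|\xi|^2/2)\int_{\mathcal L}\prod_k\psi(w_k)\,dw.$$
The geometric Brascamp–Lieb inequality [14] states that $\int\prod f_k(w\cdot n_k)^{c_k}dw\le\prod(\int f_k)^{c_k}$ for nonnegative $f_k$ and unit vectors $n_k$ with $\sum c_kn_kn_k^{\mathsf T}=I$. Apply it to the normalized projections of the coordinate vectors, with $f_k(y)=\psi(\sqrt{c_k}\,y)^{1/c_k}$, and use $\sum c_k=d$. ∎

A *Gaussian run* of $R$ steps uses standard Gaussian vectors $g_1,\dots,g_R\in\mathbb R^N$, independent of each other and of $W$. At step $l$ it chooses a set $D_l$ and a vector $x_l$ as functions of $W,g_1,\dots,g_{l-1}$, subject to $\sum|D_l|\le\kappa N$. Its output $s$ is a function of $W$ and all the $g_l$.

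Let $\pi_l(i)=\{l'\le l:i\in D_{l'}\}$ be the reading history of neuron $i$. For a nonempty set $\pi$ of steps, let $x_\pi$ be the last vector in the Gram–Schmidt orthonormalization of $(x_l)_{l\in\pi}$, or zero if the last $x_l$ is in the span of the others. The *reduced depth* of the run is

$$\hat e=\rho e_W(s)+\frac\eta N\sum_{l=1}^R\sum_{i\in D_l}b_{\pi_l(i)}\,g_{l,i}\,s_i,\qquad b_\pi=\frac{x_\pi\cdot s}{\sqrt N}. \tag{12}$$

**Lemma 5.** *Suppose that, for each $R$, the probability $\Pr\{\hat e\ge e_0\}$ is exponentially small in $N$, uniformly over Gaussian runs. Then $\Pr\{e(s)\ge e_1\}\to0$ for every $e_1>e_0$ and every algorithm with budget $\kappa$.*

*Proof.* **Steps.** Cut the neurons into $T$ consecutive blocks of nearly equal size, and reveal the diagonal blocks of $V$ for free. While a sweep crosses a block, the state outside that block does not change. So this part of the sweep can be simulated from the numbers $(Vx_l)_i$, $i\in D_l$, where $D_l$ lies in the block and $x_l$ vanishes on it. The algorithm becomes a bounded number $R$ of such steps.

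**Heavy coordinates.** List the vectors $x_l$ and the restrictions of $s$ to the blocks. Say that a set $Z$ of neurons *flattens* the run if, after the coordinates in $Z$ are set to zero, the projector $P$ onto the span of the list has all $P_{ii}\le N^{-1/2}$.

Some set of size $O(\sqrt N\ln N)$ flattens the run. To see this, multiply the list by $N$ and consider the sum of squares of its minors of order equal to its rank. This is an integer between 1 and $N^{O(1)}$. Deleting coordinate $i$ either lowers the rank or multiplies this integer by $1-P_{ii}$. So only $O(\sqrt N\ln N)$ successive deletions with $P_{ii}>N^{-1/2}$ are possible.

Let $V'$ be $V$ with the diagonal blocks and the rows and columns of $Z$ set to zero. By Hoeffding's inequality and a union bound, $|e_V(s)-e_{V'}(s)|\le CT^{-1/2}$ for all $s$ and all $Z$ of this size, with probability tending to 1. Fix $e_2\in(e_0,e_1)$ and take $T$ large. There are only $\exp(o(N))$ sets $Z$. It therefore suffices to bound, for a fixed $Z$, the probability of

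$$\{Z\text{ flattens the run and }\ \rho e_W(s)+\eta e_{V'}(s)\ge e_2\} \tag{13}$$

by $\exp(-cN)$. Condition on the seed and the removed elements of $V$, and delete $Z$ from the $D_l$ and the $x_l$.

**Change of law.** Regard $V'$ as the vector of its remaining elements above the diagonal, and append $e_{V'}(s)$ to the answers. Given $W$, the answers determine a subspace $\mathcal L$ of dimension at most $RN+1$ and the projection of $V'$ onto it. They also determine whether (13) occurs.

If $V'$ is standard Gaussian, its component orthogonal to $\mathcal L$ remains standard Gaussian given the answers. Hence the likelihood ratio of the answers, uniform law against Gaussian law, is the ratio of densities in Lemma 4. (The bound of that lemma holds at every point, since the volume of a section of the open cube is lower semicontinuous.)

Every matrix $M\in\mathcal L$ satisfies $(I-P)M(I-P)=0$. So $|M_{ij}|\le(\sqrt{P_{ii}}+\sqrt{P_{jj}})\|M\|_{\rm op}$, and on the event (13) Lemma 4 applies with $\epsilon=8N^{-1/2}$. At the price of a factor $\exp(o(N))$, we may thus take $V'$ Gaussian.

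**Reduced depth.** Let $\mathcal L_l$ be the subspace explored in the first $l$ steps. Writing $\mathbf e_i$ for the coordinate vectors, put
$$U_lz=\sum_{i\in D_l}z_i\big(\mathbf e_ix_{\pi_l(i)}^{\mathsf T}+x_{\pi_l(i)}\mathbf e_i^{\mathsf T}\big).$$
This is a partial isometry, and $\mathcal L_l=\mathcal L_{l-1}+\operatorname{Im}U_l$. For $l'<l$, the nonzero elements of $U_{l'}^*U_l$ are $x_{\pi_l(i)}(j)\,x_{\pi_{l'}(j)}(i)$, so its rank is at most $4^R$.

We can therefore change $U_l$ on a subspace of bounded dimension, known before step $l$, to get a partial isometry $U_l'$ onto $\mathcal L_l\ominus\mathcal L_{l-1}$. Generate the component of $V'$ in that space as $U_l'g_l$. This defines a Gaussian run, and the matrix $\sum_lU_lg_l$ produces the second term of (12).

The matrices $(U_l'-U_l)g_l$ and the unexplored part of $V'$ change the depth by at most $CN^{-1/2}$ times the norm of a Gaussian vector of bounded dimension. This exceeds $e_2-e_0$ with exponentially small probability. ∎

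**7. The tree of runs.** For a martingale $\tilde u$ and a reading rule define

$$\Pi=\tfrac12\,\mathbb E\int_0^1\gamma(t)\int_{\tau(t)}^t\tilde\sigma_y^2\,dy\,dt,\qquad F(\kappa)=\sup\{J(\tilde u)-\Pi:\ \mathbb E\nu\le\kappa\}. \tag{14}$$

**Lemma 6.** *For $\kappa>0$, the hypothesis of Lemma 5 holds for every $e_0>F(\kappa)$.*

The idea of bounding an algorithm by applying Guerra's interpolation [15] to a tree of its outputs is due to Huang and Sellke [10]. Ramsey's theorem was used to regularize overlaps by Gamarnik and Kızıldağ [18]. In our tree all runs share $W$ and only the answers branch. The decisions to read are treated as additional spins.

*Proof.* Mixing by means of the seed shows that $F$ is concave. Let $\mu\ge0$ be a supergradient of $F$ at $\kappa$. Then for all martingales and rules

$$J(\tilde u)-\Pi-\mu(\mathbb E\nu-\kappa)\le F(\kappa). \tag{15}$$

**Regular trees.** Take a $K$-ary tree of depth $R$, and attach an independent copy of $g_l$ to each node of depth $l$. Each leaf $\alpha$ gives a run, with output $s^\alpha$ and coefficients $b^\alpha_\pi$. Call the leaf *good* if its reduced depth is at least $e_0$.

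Call the tree $(q,b,\epsilon)$-*regular* if $|b_\pi^\alpha-b_\pi|\le\epsilon$ for all $\alpha$ and $\pi$, and

$$|s^\alpha\cdot s^{\alpha'}/N-Q_{\alpha\alpha'}|\le\epsilon\quad\text{for all }\alpha,\alpha'. \tag{16}$$

Here $Q_{\alpha\alpha}=1$, and $Q_{\alpha\alpha'}=q_l$ if the paths to $\alpha$ and $\alpha'$ first differ at depth $l$.

*Claim.* For all $(q,b)$ with coordinates in $[-1,1]$, there are $K$ and $\epsilon$ such that the tree is $(q,b,\epsilon)$-regular with all leaves good only with exponentially small probability, uniformly over Gaussian runs.

The claim implies the lemma. Cover the cube of parameters by finitely many of its $\epsilon$-neighborhoods. In a tree with very large branching number $K'$, color the leaves by finely rounded values of $b^\alpha$, and the pairs of leaves by finely rounded overlaps.

There is a subtree with any prescribed branching number in which the leaf color is constant and the pair color depends only on the depth of separation. For leaves this is the pigeonhole principle, applied from the bottom up. For pairs, apply the leaf statement twice to each pair of branches of the root, coloring leaves by their lists of pair colors. The colors between branches then depend only on the branches. Ramsey's theorem and induction on $R$ complete the extraction.

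So if all leaves are good, one of boundedly many events from the claim occurs. By Jensen's inequality, all leaves are good with probability at least $\Pr\{\hat e\ge e_0\}^{K'^R}$. The lemma follows, and it remains to prove the claim.

**Admissible parameters.** We may assume that regular trees exist for arbitrarily large $K$ and small $\epsilon$. The average of $s^\alpha/\sqrt N$ below a node of depth $l-1$ has squared norm $q_l+O(\epsilon+1/K)$. All the runs below this node share $x_1,\dots,x_l$. Convexity and Bessel's inequality therefore give

$$0=q_0\le q_1\le\dots\le q_{R+1}=1,\qquad \sum_{l\in\pi}b^2_{\pi\cap[1,l]}\le q_{\max\pi}, \tag{17}$$

where the two outer values of $q$ are definitions.

Let $\mathcal H$ be the average over the leaves of $\hat e+\mu(\kappa-N^{-1}\sum_l|D_l|)$, with the fixed numbers $b_\pi$ in place of $b_\pi^\alpha$. Let $\mathcal M$ be the maximum of $\mathcal H$ over all families $(s^\alpha)$ satisfying (16) and all families of sets in which $D_l$ depends only on the ancestor of depth $l-1$. This maximum no longer involves the algorithm.

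A regular tree with good leaves gives $\mathcal M\ge e_0-R\epsilon$, unless some attached vector has $\|g\|_1>N$. That exception is exponentially unlikely. By Gaussian concentration in $g$ and bounded differences in $W$, so is any fixed deviation of $\mathcal M$ from its mean. It thus suffices to bound $\mathbb E\mathcal M$ by $F(\kappa)$ plus an arbitrarily small error.

**Interpolation.** Approximate $\gamma$ in $L^1$ by a positive nondecreasing step function $\hat\gamma$, and put
$$\zeta(t)=K^l\hat\gamma(t)/\rho^2,\qquad q_l\le t<q_{l+1}.$$
For $\beta>\max\zeta$, bound $\mathcal M$ by $(\beta N)^{-1}\ln\sum\exp(\beta N\mathcal H)$. Replacing the elements of $W$ one at a time by Gaussian ones, as in [4], changes the mean of this quantity by $O(\beta^2N^{-1/2})$. Adding a Gaussian diagonal does not change the mean. The $W$-part of $N\mathcal H$ then has covariance $\frac12N\rho^2\operatorname{avg}O_{\alpha\alpha'}^2$. Here $O$ is the matrix of overlaps between two families, and avg is the average over pairs of leaves.

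The matrix $Q(t)=(\min(Q_{\alpha\alpha'},t))$ is the covariance of a Brownian motion $(z^\alpha_t)$ that branches at the times $q_l$. Take a Ruelle cascade whose parameters are the values of $\zeta/\beta$ [16,17]. Attach to it copies $z_i^\alpha$ of $z_1^\alpha$, independent over the neurons $i$, and an independent scalar Gaussian field $y$. For two atoms of the cascade that separate at time $t$, their covariances are $Q(t)$ and $\frac12N\rho^2\operatorname{avg}Q(t)_{\alpha\alpha'}^2$ respectively.

Compare the $W$-part plus $y$ with the linear field $\rho K^{-R}\sum_{i,\alpha}z_i^\alpha s_i^\alpha$. The difference of their covariances is
$$\tfrac12N\rho^2\operatorname{avg}\big(O_{\alpha\alpha'}-Q(t)_{\alpha\alpha'}\big)^2.$$
It is nonnegative, and by (16) it is at most $N\epsilon^2/2$ on the diagonal. Gaussian interpolation therefore lets us pass to the linear field at a cost of at most $\beta\epsilon^2$.

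The cascade identity [16, Chapter 2] evaluates such free energies by applying $f\mapsto\zeta^{-1}\ln\mathbb E\exp(\zeta f)$ to the increments, from last to first. A fraction $K^{-l}$ of the pairs of leaves share their ancestor of depth $l$. So the contribution of $y$ is $\frac12\int t\hat\gamma\,dt$. Once (16) is dropped, the neurons decouple, and

$$\mathbb E\mathcal M\le\mathcal S-\tfrac12\int_0^1t\hat\gamma\,dt+\mu\kappa+\beta\epsilon^2+O(K^R/\beta)+o(1). \tag{18}$$

To obtain $\mathcal S$, apply the recursion at fixed $g$ to
$$\max\ K^{-R}\sum_\alpha\Big(\Big|\rho z_1^\alpha+\eta\sum_{l\in\pi(\alpha)}b_{\pi(\alpha)\cap[1,l]}\,g_l^\alpha\Big|-\mu|\pi(\alpha)|\Big)$$
and then average over $g$. The maximum is over the decisions of one neuron. At each node of depth $l-1$ it is either read or not read at step $l$, and $\pi(\alpha)$ is the resulting history.

**One neuron.** During $[q_l,q_{l+1})$ the maximum runs over the decisions at depths below $l$, which offer at most $4^{K^{l-1}}$ alternatives. Moving the maximum outside one operation $\zeta^{-1}\ln\mathbb E\exp(\zeta\,\cdot)$ costs at most $K^{l-1}\ln4/\zeta=O(1/K)$. The operation then factorizes over the nodes of depth $l$, with exponent $\hat\gamma/\rho^2$ at each.

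Hence $\mathcal S\le\mathbb E\Psi^{\rm root}_\varnothing(0,0)+O(1/K)$, where the functions $\Psi_\pi^\omega$ attached to the nodes $\omega$ are defined as follows. At the leaves they equal $|x|$ at $t=1$. Between the times $q_l$ they solve $\Psi_t+\frac12(\rho^2\Psi_{xx}+\hat\gamma\Psi_x^2)=0$. At time $q_l$, for a node $\omega$ of depth $l-1$ with children $\omega'$,
$$\Psi^\omega_\pi(x)=\max\Big\{\frac1K\sum_{\omega'}\Psi_\pi^{\omega'}(x),\ \ \frac1K\sum_{\omega'}\Psi^{\omega'}_{\pi\cup\{l\}}\big(x+\eta b_{\pi\cup\{l\}}g^{\omega'}\big)-\mu\Big\}.$$

All these functions are convex and 1-Lipschitz. By the law of large numbers and backward induction, they converge in $L^1$ as $K\to\infty$. The limits $\Psi_\pi$ obey the same recursion with expectations in place of averages.

This limiting recursion is the Bellman equation of a control problem. The position receives Brownian noise of variance $\rho^2dt$ and a drift $\hat\gamma p_t\,dt$, which costs $\frac12\hat\gamma p_t^2dt$. At time $q_l$ the controller may pay $\mu$ for a Gaussian jump of variance $\eta^2b^2_{\pi\cup\{l\}}$.

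Follow the optimal decisions and the optimal control $p=\Psi_x$. Generate all the noise from successive pieces of one Brownian motion $B$, and let $\tilde\tau(t)$ be the Brownian time used by time $t$. Then
$$\Psi_\varnothing(0,0)=\mathbb E\Big[\Big|B_{\tilde\tau(1)}+\int\hat\gamma p\Big|-\tfrac12\int\hat\gamma p^2-\mu\cdot(\text{number of jumps})\Big].$$
By (17), the jump times in $(0,1)$ form a reading rule, and $\tilde\tau(t)\le\tau(t)$ for $t<1$. Also $\tilde\tau(1)\le1$.

Let $\tilde u_1$ be the sign of the final position and $\tilde u_t=\mathbb E[\tilde u_1\mid\mathcal F_t]$. Since $p\tilde u-p^2/2\le\tilde u^2/2$,
$$\Psi_\varnothing(0,0)\le\mathbb E\,\tilde u_1B_1+\tfrac12\int\hat\gamma(t)\,\mathbb E\tilde u^2_{\tilde\tau(t)}\,dt-\mu\,\mathbb E\nu.$$
Moreover, $\mathbb E\tilde u^2_{\tilde\tau(t)}\le\mathbb E\tilde u_t^2-\mathbb E\int_{\tau(t)}^t\tilde\sigma^2$. Now (15) and (18) give
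$$\mathbb E\mathcal M\le F(\kappa)+\|\gamma-\hat\gamma\|_1+o_K(1)+O(K^R/\beta)+\beta\epsilon^2+o(1).$$
Choosing $\hat\gamma$, $K$, $\beta$ and $\epsilon$ in this order proves the claim. ∎

**8. Unavoidable loss.** By Lemmas 5 and 6, for $\kappa>0$

$$\Delta(m,\kappa)\ge\inf\{e_*-J(\tilde u)+\Pi:\ \mathbb E\nu\le\kappa\}. \tag{19}$$

The lower bounds at $\kappa=0$ will follow from the monotonicity of $\Delta$ and the continuity of $L$.

Let $\theta^+(y)$ be the first reading after $y$, or 1 if there is none. Put
$$\lambda(y)=\min\{\theta^+(y)-y,\ \eta^2\rho^{-2}\ell(y)\}.$$
For $y\le t<y+\lambda(y)$ we have $\tau(t)\le y$. Since $\gamma$ increases,

$$\Pi\ge\tfrac12\,\mathbb E\int_0^1\gamma\lambda\,\tilde\sigma^2\,dy. \tag{20}$$

*Lower bound in (b).* Since $L<1$, we need only consider martingales with $e_*-J(\tilde u)\le\eta^2$. By Lemma 1, for these $\tilde\sigma^2\to\sigma^2$ in $L^1$ as $m\to\infty$. The inequality $\lambda\ge\eta^2\ell$ fails only on a set of times of mean measure at most $\eta^2(\kappa+1)$. Since $\ell\le1$, for every $t<1$
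$$\eta^{-2}\Pi\ge\tfrac12\,\mathbb E\int_0^t\gamma\sigma^2\ell\,dy-o(1)\ge L(\kappa)-\tfrac12\chi(t)-o(1).$$
Let $t\to1$. ∎

*Lower bounds in (a) and (c).* On each interval between readings, the set $\{\lambda\le h\}$ has measure at most $h+h\rho^2/\eta^2=h/\eta^2$. So a set $G$ that meets at most $n$ such intervals satisfies
$$\int_G\lambda\,dy\ge\frac{\eta^2|G|^2}{2n}.$$

Cut $[0,1-\epsilon]$ into $p$ equal cells. Let $n_j$ be the number of intervals meeting cell $j$, so that $\sum n_j\le\nu+p$. Let $\xi_j$ be the minimum of $\sqrt\gamma\,\sigma$ on that cell, and let $G_j$ be the part of the cell where $|\tilde\sigma|\ge(1-\epsilon)\sigma$. By (20) and the Cauchy–Schwarz inequality,
$$\Pi\ge\frac{(1-\epsilon)^2\eta^2}4\,\mathbb E\sum_j\frac{\xi_j^2|G_j|^2}{n_j}\ge\frac{(1-\epsilon)^2\eta^2}{4(\kappa+p)}\Big(\mathbb E\sum_j\xi_j|G_j|\Big)^2.$$

Replacing each $G_j$ by its whole cell changes the last expectation by at most $\epsilon^{-1}\sqrt{\gamma(1-\epsilon)}\ \mathbb E\int|\tilde\sigma-\sigma|$. By Lemma 1, this is small when $J(\tilde u)$ is close to $e_*$. With whole cells, the expectation tends to $\Gamma$ as $p\to\infty$ and then $\epsilon\to0$.

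Thus (19) shows that for every $\Gamma'\in(0,\Gamma)$ there are $p$ and $\delta_0>0$, independent of $m$ and $\kappa$, such that
$$\Delta(m,\kappa)\ge\min\Big\{\delta_0,\ \frac{\eta^2\,\Gamma'^2}{4(\kappa+p)}\Big\}.$$
This gives the lower bounds in (a) and (c) and completes the proof of the theorem. ∎

**9. Discussion of the results.** The first exact fields are very valuable. By (b) and (d), when the number of gradations is large, a small budget $\kappa$ recovers a fraction $\kappa^{1/2+o(1)}$ of the energy lost to discretization. These fields should be spent late, on the neurons with the largest susceptibility.

Further exact fields bring much less. The remaining loss decreases only as $1/\kappa$, and the best rule reads a neuron at a rate proportional to $\sqrt{\gamma(t)}\,\sigma_t$. By (c), one more bit per matrix element is then worth a fourfold increase in the number of exact fields.

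Part (a) applies to the two-stage descent of [1] when its second stage is stopped after $k$ sweeps. Even if that stage starts at the global minimum of the discretized functional, the depth reached falls short of $e_*$ by at least $c/((1+k)(2m+1)^2)$. The estimate $\delta E\sim1/m$ of [1] concerns a different quantity, the energy difference between two neighboring local minima.

The algorithms of [5,6,9] use the exact matrix throughout, and [12] studies reductions of precision that preserve the optimum. The lower bounds of [10] concern Lipschitz algorithms and give no loss for the present model. The query bounds of [11] concern eigenvectors and give the algorithm no approximate copy of the matrix.

Our lower bounds allow unlimited computation with such a copy. In the limits (b) and (c) they are matched by the algorithms of Section 5, which multiply by $a$ only a bounded number of times. So in these limits exhaustive search in the discretized problem gives no advantage to leading order.

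We have not treated a number of sweeps that grows with $N$, or a set of visited neurons that is chosen during the sweep itself. The value of $\Delta$ at fixed $m$ and $\kappa>0$ is determined here only up to a constant factor.
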